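# The Symmetric Tensor Power Method in Infinite Dimension: Convergence Criteria for Shift-Invariant Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind deconvolution with an equalizer of unrestricted length leads to the symmetric tensor power method on an infinite-dimensional space, where shift invariance destroys compactness. The convergence theorem of Kofidis and Regalia and its later refinements are finite-dimensional. We extend them to shift-invariant tensors generated by finitely many admissible filters. For a convex form of even order $n\ge4$, the iterates converge in norm whenever the initial value is positive and at least $2^{1-n/2}$ times the optimum. A deconvolution example shows that this constant cannot be lowered. On a lattice, any positive initial value suffices if the stationary points of positive value are countable. Our principal result concerns nonnegative filters and weights: for every order $n\ge3$, the method converges from every nonnegative start of positive value, with no uniqueness or nondegeneracy assumption. Global convergence of Petviashvili's iteration follows for nonnegative data and subcritical integer powers.

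## 1. Introduction

The super-exponential algorithm (SEA) [2] seeks an equalizer by extremizing a normalized cumulant of its output. Kofidis and Regalia [1] identified it with the symmetric Tensor Power Method (TPM). Their main result on that method, Theorem 6 of [1] (see also [3]), asserts convergence when the tensor induces a convex or concave form on $\mathbb R^M$. Their argument establishes monotone convergence of the values. Kolda and Mayo [4] enforced convexity by a shift. Kileel and Pereira [6] then proved that the whole sequence of vectors converges to a stationary point, as Uschmajew [5] had done for the nonsymmetric method.

These proofs rely on compactness of the unit sphere, whereas the deconvolution problem of [1] is posed in $\ell_2$. If the equalizer length is unrestricted, every delay of a stationary point is again stationary. The iterates may then break into pulses that drift apart forever.

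The same obstacle arises in the computation of solitary waves. For Petviashvili's iteration [7] on the whole space, Pelinovsky and Stepanyants [8] proved local convergence under spectral assumptions. The global analysis in [9] concerns bounded domains, where compactness is available. Herrmann [10] used the same scheme for lattice waves and observed its convergence numerically.

We give three conditions under which the symmetric TPM converges in norm despite this obstacle. The first two apply to convex forms: a lower bound on the initial value, with the best possible constant, and a countability condition on a lattice. The third is nonnegativity of the filters, the weights and the start. We know of no earlier proof of these statements. We also exhibit a noisy channel on which the SEA does not converge, so convexity alone is insufficient in $\ell_2$.

Several of our tools are classical. The decomposition into pulses is concentration-compactness [11], and its use for sequences with vanishing steps goes back to [12]. Finite length is derived from the Łojasiewicz–Simon inequality [13, 14], in the manner of [15, 5, 6]. The attraction of pulses of equal sign is a familiar principle, and related convergence theorems for nonnegative solutions of semilinear heat equations appear in [16, 17]. The main new ingredient is a one-sided Łojasiewicz inequality for widely separated nonnegative pulses. It requires no information about their tails or their degeneracy.

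Section 2 defines the tensors under study, and Section 3 describes the two applications. Section 4 contains the convergence theorem and the counterexample. Section 5 returns to the applications, and Section 6 discusses what remains open.

**Notation.** The group $\Gamma$ is $\mathbb Z^d$ with counting measure or $\mathbb R^d$ with Lebesgue measure. We work in the real Hilbert space $\mathcal H=L^2(\Gamma\times\{1,\dots,M\})$, with norm $\|\cdot\|$. The case $d=0$ gives $\mathbb R^M$. Translation by $x\in\Gamma$ is $\tau_x$, weak convergence is $\rightharpoonup$, and $n'=n/(n-1)$. Powers, absolute values and inequalities of functions are pointwise. The positive constants $c,C$ may change from line to line.

## 2. Shift-Invariant Tensors: Definitions and Properties

Fix an integer $n\ge3$.

**Definition 1 (Admissible filter bank).** A bounded operator $A:\mathcal H\to L^n(\Gamma\times\{1,\dots,N\})$ is *admissible* if it is an operator-norm limit of convolutions with bounded, compactly supported matrix kernels.

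By Young's inequality, every kernel in $L^q$ with $1/q=1/2+1/n$ is admissible. On $\mathbb Z^d$, so is every filter with bounded frequency response. Indeed, its Fejér means are uniformly bounded on $\ell_2$ and converge as operators from $\ell_2$ to $\ell_\infty$, hence also from $\ell_2$ to $\ell_n$.

**Definition 2 (Shift-invariant tensor).** An admissible $A$ and real weights $c_1,\dots,c_N$ define the symmetric tensor whose form is
$$f(s)=\sum_{m=1}^N c_m\int_\Gamma (As)_m^n .$$
The tensor is *nonnegative* if every $c_m>0$ and $A$ preserves nonnegativity.

For $d=0$, every symmetric tensor arises in this way, since $n$th powers of linear forms span the forms of degree $n$. Put
$$F=\tfrac1n\nabla f,\qquad \mu=\sup_{\|s\|=1}f(s),\qquad E(u)=\tfrac12\|u\|^2-\tfrac1nf(u).$$
Thus $F(s)=A^*\big[(c_m(As)_m^{n-1})_m\big]$ and $\nabla E(u)=u-F(u)$.

A *pulse* is a nonzero solution of $w=F(w)$. Up to scaling, pulses are the stationary points of $f$ on the unit sphere at which $f>0$. Every pulse satisfies
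$$f(w)=\|w\|^2\ge\mu^{-2/(n-2)},\qquad E(w)=\left(\tfrac12-\tfrac1n\right)\|w\|^2. \tag{1}$$

**Lemma 1 (Locality).**

1. For bounded $B\subset\Gamma$, the operators $1_BA$ and $A1_B$ are compact.
2. If $y_k\rightharpoonup0$, then for every $w\in\mathcal H$,
$$F(y_k)\rightharpoonup0,\qquad F(w+y_k)-F(w)-F(y_k)\to0,\qquad F'(w)y_k\to0.$$
In particular, $F$ is weakly sequentially continuous and $F'(w)$ is compact.
3. If $\tau_{x_k}y_k\rightharpoonup0$ for every sequence $(x_k)$, then $F(y_k)\to0$.

*Proof:* For assertion 1, we may assume that the kernel is bounded and compactly supported. A weakly null sequence is then mapped to a uniformly bounded, pointwise null sequence. Dominated convergence on a bounded set gives compactness.

For assertion 2, the sequence $b_k=Ay_k$ is bounded in $L^n$ and tends to zero locally in $L^n$. Given $a\in L^n$, choose a bounded set outside which $a$ has small norm. Hölder's inequality on this set and on its complement gives
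$$\int|a||b_k|^{n-1}\to0,\qquad \|a^jb_k^{n-1-j}\|_{n'}\to0\quad(1\le j\le n-2).$$
The three claims follow, using the binomial formula for the second.

For assertion 3, let $A_0$ have a bounded, compactly supported kernel. The hypothesis gives $\|A_0y_k\|_\infty\to0$, while $\|A_0y_k\|_2$ is bounded. Hence $\|A_0y_k\|_n\to0$. By approximation, $\|Ay_k\|_n\to0$. ∎

**Fact 1 (Łojasiewicz–Simon inequality [13, 14]).** Let a real-analytic functional $E$ on a Hilbert space have a critical point $w$ with Fredholm Hessian. There are $\theta\in(1,2)$ and $C,\delta>0$ such that
$$|E(y)-E(w)|\le C\|\nabla E(y)\|^\theta\qquad\text{whenever }\|y-w\|<\delta.$$

Our $E$ is a continuous polynomial with Hessian $I-F'(w)$. By Lemma 1, Fact 1 applies at every pulse.

## 3. Two Nonlinear Eigenproblems

**3.1. Blind Deconvolution.** Suppose that the equalizer in [1, §3.3] is two-sided and of unrestricted length. The closed space of attainable responses is then shift invariant, so its orthogonal projector $P_A$ is an admissible filter bank on $\mathbb Z$. The tensor of [1, eq. (28)] is that of Definition 2, with $A=P_A$ and the source cumulants as weights. For even $n$ and cumulants of one sign, either $f$ or $-f$ is convex, and the SEA is the TPM for that convex form.

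Consider in particular one source with nonzero $n$th cumulant, a bounded channel response $H(\omega)$, and white Gaussian noise of variance $\sigma^2>0$. An equalizer $g$ has combined response $(Hg,\sigma g)$, and the noise has zero $n$th cumulant. In the isometric coordinate $(|H|^2+\sigma^2)^{1/2}g$, the form is a constant multiple of
$$f(s)=\sum_{j\in\mathbb Z}(As)_j^n,\qquad \widehat A=\frac{H}{(|H|^2+\sigma^2)^{1/2}}. \tag{2}$$

**3.2. Solitary Waves.** Let $L=I+(-\Delta)^\alpha$ on $\mathbb R^d$, where
$$d\left(\tfrac12-\tfrac1n\right)<\alpha\le1. \tag{3}$$
Petviashvili's iteration for $La=a^{n-1}$ is
$$a_{k+1}=\left(\frac{\langle La_k,a_k\rangle}{\int a_k^n}\right)^{\frac{n-1}{n-2}}L^{-1}a_k^{n-1}. \tag{4}$$
The operator $A=L^{-1/2}$ has kernel $\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-t}p_t\,dt$, where $p_t\ge0$ is the heat kernel of $(-\Delta)^\alpha$. For $1/q=1/2+1/n$, scaling gives
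$$\|p_t\|_q=Ct^{-\frac d{2\alpha}(\frac12-\frac1n)}.$$
By (3), the kernel of $A$ lies in $L^q$. Hence $f(s)=\int(As)^n$ is the form of a nonnegative shift-invariant tensor.

## 4. The Symmetric TPM in Infinite Dimension

The iteration is that of [1, Algorithm 3]. Concave forms are treated by replacing $f$ with $-f$.

> **Algorithm 1: Symmetric TPM**
>
> *Initialization:* a unit vector $s_0\in\mathcal H$ with $f(s_0)>0$.
>
> *Iteration:* $s_{k+1}=F(s_k)/\|F(s_k)\|$ for $k=0,1,\dots$

**Theorem 1 (Convergence of the symmetric TPM).** Consider a shift-invariant tensor as in Definition 2 and a unit vector $s_0$ with $f(s_0)>0$. Assume one of the following.

- **(a)** The order $n$ is even, $f$ is convex, and either $d=0$ or $f(s_0)\ge2^{1-n/2}\mu$.
- **(b)** The order $n$ is even, $f$ is convex, $\Gamma=\mathbb Z^d$, and there are at most countably many pulses.
- **(c)** The tensor is nonnegative and $s_0\ge0$. Here $n\ge3$ may be odd.

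Then $\sum_k\|s_{k+1}-s_k\|<\infty$. The limit satisfies $F(s_\infty)=f(s_\infty)s_\infty$, and $\|s_k-s_\infty\|=O(k^{-\gamma})$ for some $\gamma>0$.

The case $d=0$ is the known finite-dimensional result [1, 6]. As in that case, the limit need not be a maximum, since a saddle point of positive value is a fixed point.

### 4.1. Ascent and Finite Length

Throughout §§4.1–4.2, assume that $f$ is convex or that (c) holds. In case (c), the iterates stay in the nonnegative cone, on which $f$ is convex.

Put $\lambda_k=f(s_k)$, $\nu_k=\|F(s_k)\|\ge\lambda_k$ and $\Delta_k=\|s_{k+1}-s_k\|$. The gradient inequality used in [1] gives
$$\lambda_{k+1}-\lambda_k\ge n\langle F(s_k),s_{k+1}-s_k\rangle=\tfrac n2\nu_k\Delta_k^2. \tag{5}$$
So the algorithm is well defined, $\lambda_k\uparrow\lambda_\infty\le\mu$, and $\Delta_k\to0$. Since $\lambda_ks_k$ is the orthogonal projection of $F(s_k)$ onto the line through $s_k$,
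$$\|F(s_k)-\lambda_ks_k\|\le\|F(s_k)-\nu_ks_k\|=\nu_k\Delta_k.$$

Rescale by setting $u_k=\lambda_k^{-1/(n-2)}s_k$. Then $f(u_k)=\|u_k\|^2$, and
$$E(u_k)=\left(\tfrac12-\tfrac1n\right)\lambda_k^{-2/(n-2)}$$
decreases to a limit $E_\infty$. With $e_k=E(u_k)-E_\infty$ and $r_k=\nabla E(u_k)$, the preceding estimates become
$$e_k-e_{k+1}\ge c\Delta_k^2,\qquad \|r_k\|\le C\Delta_k. \tag{6}$$

**Lemma 2 (Finite-length test).** Fix $\theta\in(1,2)$ and $C_0>0$, and put $\beta=1-1/\theta$. There is a constant $C_1$ such that, at every index where
$$e_k\le C_0\|r_k\|^\theta, \tag{7}$$
we have $\Delta_k\le C_1(e_k^\beta-e_{k+1}^\beta)$. If (7) holds for all large $k$, the conclusions of Theorem 1 hold.

*Proof:* If $e_k=0$, then $\Delta_k=0$. Otherwise, concavity, (6) and (7) give
$$e_k^\beta-e_{k+1}^\beta\ge\beta e_k^{-1/\theta}(e_k-e_{k+1})\ge c\Delta_k.$$
If (7) holds eventually, summation gives $\sum_{j\ge k}\Delta_j\le C_1e_k^\beta$ for large $k$. Also $e_k-e_{k+1}\ge ce_k^{2/\theta}$, whence $e_k=O(k^{-\theta/(2-\theta)})$. The limit is stationary because $r_k\to0$. ∎

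### 4.2. Convergence or Splitting

**Lemma 3 (Decomposition into pulses).** Every subsequence has a further subsequence along which
$$u_k-\sum_{i=1}^p\tau_{x_k^i}w_i\to0,\qquad |x_k^i-x_k^j|\to\infty\quad(i\ne j), \tag{8}$$
where $p\ge1$ and each $w_i$ is a pulse. Moreover,
$$\tau_{-x_k^i}u_k\rightharpoonup w_i,\qquad \|u_k\|^2\to\sum_i\|w_i\|^2,\qquad E_\infty=\sum_iE(w_i).$$

*Proof:* We pass to subsequences freely. Suppose that $p\ge0$ separating pulses have been found, and that the remainder $v_k=u_k-\sum_i\tau_{x_k^i}w_i$ satisfies
$$\nabla E(v_k)\to0,\qquad \tau_{-x_k^i}v_k\rightharpoonup0,\qquad \|u_k\|^2=\sum_i\|w_i\|^2+\|v_k\|^2+o(1).$$
These properties hold for $p=0$.

If $v_k\not\to0$, then $F(v_k)\not\to0$. Lemma 1(3) supplies $x_k$ with $\tau_{-x_k}v_k\rightharpoonup w\ne0$, and $w$ is a pulse by weak continuity of $F$. We have $|x_k-x_k^i|\to\infty$, because a convergent subsequence of these differences would force $w=0$.

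Subtract $\tau_{x_k}w$ from $v_k$. The first property is preserved by Lemma 1(2), and the other two by weak convergence. By (1), each step removes a fixed amount of squared norm, so the process terminates. The formula for $E_\infty$ also follows from (1). ∎

**Theorem 2 (Dichotomy).** Under the assumptions of §4.1, either the conclusions of Theorem 1 hold, or every decomposition (8) has $p\ge2$. In the latter case $d\ge1$ and $\lambda_\infty\le2^{1-n/2}\mu$.

*Proof:* Suppose that some decomposition has $p=1$, so that $E(w_1)=E_\infty$. Fact 1 gives (7) whenever $u_k$ is within $\delta$ of a translate of $w_1$, with constants independent of the translate. Let $\varrho_k=\|u_k\|$, which decreases to $\varrho_\infty$. Choose an index $l$ of the subsequence such that
$$\|u_l-\tau_{x_l^1}w_1\|+\varrho_0C_1e_l^\beta+\varrho_l-\varrho_\infty<\delta.$$
If $u_l,\dots,u_k$ lie in the $\delta$-ball about $\tau_{x_l^1}w_1$, Lemma 2 gives $\|s_{k+1}-s_l\|\le C_1e_l^\beta$. Then $u_{k+1}$ lies in that ball too. By induction, (7) holds for all $k\ge l$.

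If $p\ge2$, then $\Gamma$ is unbounded, and (1) gives $\lambda_\infty^{-2/(n-2)}\ge2\mu^{-2/(n-2)}$. ∎

*Proof of Theorem 1(a):* The second alternative is impossible if $d=0$. If $\lambda_0\ge2^{1-n/2}\mu$, it would force $\lambda_\infty=\lambda_0$. By (5), the iterates would then be constant. ∎

*Proof of Theorem 1(b):* Suppose that a decomposition has $p\ge2$. Put $\psi_x(y)=\max_m|(Ay)_m(x)|$. These functions are weakly continuous and uniformly Lipschitz. By countability, we can choose $0<t<\min_i\|Aw_i\|_\infty$ such that no pulse $w$ has $\psi_0(w)=t$.

For large $k$, the numbers $\psi_x(u_k)$ are bounded away from $t$, uniformly in $x$ and $k$. Otherwise, translates of a subsequence of $u_k$ would converge weakly to a pulse with $\psi_0(w)=t$.

Since $\|u_{k+1}-u_k\|\to0$, the finite set $\{x:\psi_x(u_k)>t\}$ is therefore eventually constant. But along (8) it contains points at bounded distance from both $x_k^1$ and $x_k^2$, whose separation tends to infinity. This contradiction and Theorem 2 finish the proof. ∎

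### 4.3. Nonnegative Tensors

We now prove (7) along (8) for any number of nonnegative pulses. Their interaction lowers $E$, and we must show that this gain exceeds the errors caused by perturbing the individual pulses.

Absorb the weights into $A$ and scale so that $\|A\|=1$. This leaves the $s_k$ unchanged and gives $\|F(y)\|\le\|y\|^{n-1}$. On the nonnegative cone, $F$ is order preserving, $F'(y)y=(n-1)F(y)$, and $|F'(y)\chi|\le F'(y)|\chi|$. For $y,z\ge0$ and $\Lambda>0$, convexity of powers and the arithmetic-geometric mean inequality give
$$F(y+z)\le2^{n-2}\big(F(y)+F(z)\big), \tag{9}$$
$$F'(y)z\le(n-2)\Lambda F(y)+\Lambda^{2-n}F(z). \tag{10}$$

The first step sharpens Fact 1. A residual located where the pulse is small will cost only its squared norm.

**Lemma 4 (Weighted gradient inequality).** Let $w\ge0$ be a pulse. There are $\theta\in(1,2)$ and $C,\delta>0$ such that, for $y\ge0$ with $\|y-w\|<\delta$ and $\rho=\nabla E(y)$,
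$$|E(y)-E(w)|\le C\big(\langle y,|\rho|\rangle^\theta+\|\rho\|^2\big).$$

*Proof:* By Fact 1 we may assume $\rho\ne0$. Note that $\|\rho\|=O(\delta)$.

*Step 1: a Newton correction.* Let $\{\phi_l\}$ be an orthonormal basis of the finite-dimensional kernel of $I-F'(w)$. The self-adjoint operator $I-F'(w)+\sum_l\phi_l\otimes\phi_l$ is invertible. By (10),
$$|\phi_l|\le(n-2)\Lambda w+\Lambda^{2-n}F(|\phi_l|).$$
Let $\tilde\phi_l$ be $\phi_l$ clipped pointwise to $[-(n-2)\Lambda y,\,(n-2)\Lambda y]$. Then
$$\|\tilde\phi_l-\phi_l\|\le(n-2)\Lambda\delta+\Lambda^{2-n}.$$
Fix $\Lambda$ large and then $\delta$ small. The self-adjoint operator
$$S=I-F'(y)+\sum_l\tilde\phi_l\otimes\tilde\phi_l$$
then has an inverse bounded uniformly in $y$.

Put $h=S^{-1}\rho$ and $\chi_l=S^{-1}\tilde\phi_l$. Taylor's formula gives
$$E(y-h)=E(y)+O(\|\rho\|^2),\qquad \nabla E(y-h)=\sum_l\langle\chi_l,\rho\rangle\tilde\phi_l+O(\|\rho\|^2).$$
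Applying Fact 1 at $y-h$, with exponent $\theta_0$, yields
$$|E(y)-E(w)|\le C\Big(\sum_l|\langle\chi_l,\rho\rangle|^{\theta_0}+\|\rho\|^2\Big). \tag{11}$$

*Step 2: comparison of $\chi_l$ with $y$.* Write $\chi=\chi_l$. Its defining equation implies
$$|\chi|\le F'(y)|\chi|+C_2y. \tag{12}$$
Call $(t,\sigma)$ a *bound* if $|\chi|\le ty+\zeta$ for some $\zeta\ge0$ with $\|\zeta\|\le\sigma$.

Apply (10) in (12) with a large fixed parameter, and use $F(y)\le y+|\rho|$. This gives a bound $(t_0,\frac18+t_0\|\rho\|)$, where $t_0\ge C_2+n-2$ is independent of $y$. Shrink $\delta$ so that $t_0\|\rho\|\le\frac18$.

If $(t,\sigma)$ is a bound with $t\ge t_0$ and $\sigma\le1$, then (12) and (10) with $\Lambda=1$ give
$$|\chi|\le C_2y+\big((n-1)t+n-2\big)F(y)+F(\zeta)\le nty+nt|\rho|+F(\zeta).$$
Thus $(nt,\ \sigma^2+nt\|\rho\|)$ is also a bound.

Set $t_j=n^jt_0$ and $b_j=\frac12\,2^{-2^j}$, so that $b_0=\frac14$ and $b_j^2=b_{j+1}/2$. Let $j\ge1$ be the first index with $t_j\|\rho\|>b_j/2$. By induction, $(t_i,b_i)$ is a bound for $i<j$. One more step shows that $(t_j,2t_j\|\rho\|)$ is a bound. Since $\|\rho\|\le b_{j-1}$,
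$$t_j\le C\big(\log(1/\|\rho\|)\big)^{\log_2n}.$$

*Step 3: conclusion.* Put $\xi=\langle y,|\rho|\rangle+\|\rho\|^2$, so that $\xi\le C\|\rho\|$. For every fixed $\kappa>0$, Step 2 gives
$$|\langle\chi,\rho\rangle|\le2t_j\xi\le C_\kappa\,\xi^{1-\kappa}.$$
Choose $\kappa$ so that $\theta=(1-\kappa)\theta_0>1$, and substitute in (11). ∎

The second step divides a function among the pulses in proportion to the output that each generates.

**Lemma 5 (Self-consistent partition).** Let $u\ge0$ belong to $\mathcal H$, and let $\Omega_1,\dots,\Omega_p$ be a measurable partition of $\Gamma$. Put $v_i=1_{\Omega_i}u$ and $\eta=\sum_i\|\nabla E(v_i)\|$. There are $\eta_0,C>0$, depending only on $n$ and $p$, with the following property. If $\eta\le\eta_0$ and $\varepsilon>0$, there are functions $\pi_i\ge0$ with sum $1$ such that $y_i=\pi_iu$ satisfy $\|y_i-v_i\|\le C\eta$ and
$$\nabla E(y_i)=\pi_i\Big(u-\sum_jF(y_j)\Big)+\varepsilon(v_i-y_i). \tag{13}$$

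*Proof:* For nonnegative $y_i$ with sum $u$, put $z=\sum_i1_{\Omega_i^c}y_i$. Then $|y_i-v_i|\le z$. Let $\mathcal K$ be the nonempty closed convex set of such tuples with $\|z\|\le\delta$, where $\delta$ is chosen below. Define
$$\pi_i=\frac{F(y_i)+\varepsilon v_i}{\sum_jF(y_j)+\varepsilon u},\qquad y_i'=\pi_iu,$$
taking $\pi_i=1/p$ where the denominator vanishes.

We first check that $\mathcal K$ is invariant. On $\Omega_i$, the new value of $z$ is $z'=(1-\pi_i)u$. On that set, (9) gives
$$u\le F(v_i)+|\nabla E(v_i)|\le2^{n-2}\big(F(y_i)+F(z)\big)+|\nabla E(v_i)|$$
and
$$(1-\pi_i)F(y_i)\le\sum_{j\ne i}F(y_j)\le2^{n-2}\sum_{j\ne i}\big(F(v_j)+F(z)\big).$$
Also $F(v_j)=|\nabla E(v_j)|$ on $\Omega_i$ for $j\ne i$. Combining these facts,
$$z'\le C_3\Big(F(z)+\sum_j|\nabla E(v_j)|\Big),\qquad \|z'\|\le C_3(\delta^{n-1}+\eta),$$
with $C_3=C_3(n,p)$. Hence $\mathcal K$ is invariant for $\delta=2C_3\eta$, provided $\eta$ is small.

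Pointwise, $y_i'$ is a Lipschitz function of the values $F(y_j)$, with partial derivatives bounded by $1/\varepsilon$. Moreover, $A$ maps $\{y:0\le y\le u\}$ into a compact set. This follows from Lemma 1(1), since $\|1_{B^c}y\|\le\|1_{B^c}u\|$. The map is therefore continuous with relatively compact image, and Schauder's theorem gives a fixed point. Clearing the denominator in the definition of $\pi_i$ gives (13). ∎

**Theorem 3 (One-sided inequality for separated pulses).** Under assumption (c), along every subsequence satisfying (8), there are $\theta\in(1,2)$ and $C$ such that $e_k\le C\|r_k\|^\theta$ for all large $k$.

*Proof:* The $w_i$ are nonnegative, being weak limits of nonnegative functions. Write $u=u_k$ and $r=r_k$. Partition $\Gamma$ according to the nearest center $x_k^i$. Then $v_i-\tau_{x_k^i}w_i\to0$, so $\eta\to0$.

Apply Lemma 5 with $0<\varepsilon\le1$. We have $y_i-\tau_{x_k^i}w_i\to0$ uniformly in $\varepsilon$. All constants below are independent of $k$ and $\varepsilon$. Define
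$$J=f(u)-\sum_if(y_i),\qquad D=F(u)-\sum_iF(y_i),\qquad Q=\|u\|^2-\sum_i\|y_i\|^2.$$
These are nonnegative. By Lemma 3 and (1), $J\to0$ uniformly in $\varepsilon$.

*Step 1: size of the interaction.* Put $a_i=Ay_i$, $a=\sum_ia_i$ and $b=a^{n-1}-\sum_ia_i^{n-1}$, so that $D=A^*b$. Pointwise,
$$b^{n'}\le ab\le a^n-\sum_ia_i^n,\qquad n\sum_ia_i^{n-1}(a-a_i)\le a^n-\sum_ia_i^n.$$
The first chain uses $0\le b\le a^{n-1}$ and $a_i\le a$. The last inequality follows from the multinomial expansion, since $n\ge3$. Integration gives
$$\|D\|\le J^{1-1/n},\qquad \langle u,D\rangle\le J,\qquad \sum_i\langle F(y_i),u-y_i\rangle\le J/n. \tag{14}$$
Equation (13) reads
$$\rho_i:=\nabla E(y_i)=\pi_i(r+D)+\varepsilon(v_i-y_i). \tag{15}$$

*Step 2: the interaction lowers $E$.* Let $q=1-\sum_i\pi_i^2\in[0,1]$. Then $\sum_i\pi_i(u-y_i)=uq$ and $\|uq\|^2\le\int u^2q=Q$. Using $y_i=F(y_i)+\rho_i$, (14) and (15),
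$$Q=\sum_i\langle y_i,u-y_i\rangle\le\frac Jn+\|r+D\|\sqrt Q+C\varepsilon\le\frac Jn+\frac Q4+\|r+D\|^2+C\varepsilon.$$
Therefore
$$E(u)-\sum_iE(y_i)=\frac Q2-\frac Jn\le-\frac J{3n}+\|r+D\|^2+C\varepsilon. \tag{16}$$

*Step 3: the errors are of higher order.* By (14) and (15),
$$\langle y_i,|\rho_i|\rangle\le J+C(\|r\|+\varepsilon),\qquad \|\rho_i\|\le J^{1-1/n}+\|r\|+C\varepsilon.$$
Apply Lemma 4 to each $\tau_{-x_k^i}y_i$, and let $\theta$ be the smallest of the $p$ exponents. Adding (16) and using $E_\infty=\sum_iE(w_i)$ gives
$$e_k\le-\frac J{3n}+C\big(J^\theta+J^{2-2/n}+\|r\|^\theta+\varepsilon\big).$$
Both powers of $J$ in parentheses exceed $1$. For large $k$, the negative term absorbs them, uniformly in $\varepsilon$. Let $\varepsilon\to0$. ∎

*Proof of Theorem 1(c):* We claim that, for some integer $j\ge2$, the inequality $e_k\le\|r_k\|^{1+1/j}$ holds for all large $k$. Otherwise there are increasing indices $k_j$ with
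$$e_{k_j}>\|r_{k_j}\|^{1+1/j}.$$
By Lemma 3 and Theorem 3, a further subsequence satisfies $e_{k_j}\le C\|r_{k_j}\|^\theta$ with a fixed $\theta>1$. These inequalities are incompatible because $r_k\to0$. The claim follows, and Lemma 2 applies. ∎

### 4.4. Sharpness of the Bound on the Initial Value

**Theorem 4 (Failure below the threshold).** For every even $n\ge4$, there is a channel in (2) with the following property. For every $\lambda<2^{1-n/2}\mu$, some unit vector $s_0$ with $f(s_0)>\max(\lambda,0)$ generates iterates that do not converge in $\ell_2$.

*Proof:* On $\mathbb R$, put
$$\kappa(x)=c\left(\frac{\sin(x/n)}{x/n}\right)^4,\qquad K(x)=\int_{|x|}^\infty t\kappa(t)\,dt.$$
The function $K$ is nonnegative, integrable and decreasing in $|x|$, with $K'(x)=-x\kappa(x)$. The transform $\widehat\kappa$ is a centered cubic B-spline, hence nonincreasing in $|\omega|$. Thus $\widehat K(\omega)=-\widehat\kappa'(\omega)/\omega$ is nonnegative, bounded, and supported in $[-4/n,4/n]$.

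Choose $c$ so that $\widehat K\le\frac12$. The channel $H=\sigma\big(\widehat K/(1-\widehat K)\big)^{1/2}$ gives $\widehat A=\widehat K^{1/2}$ in (2).

Sampling identifies $\ell_2(\mathbb Z)$ isometrically with the functions in $L^2(\mathbb R)$ whose spectrum lies in $[-\pi,\pi]$. For $a=As$, the spectrum of $a^n$ lies in $[-4,4]$. Poisson summation therefore gives $f(s)=\int_{\mathbb R}a^n$. Consequently $a_{k+1}=As_{k+1}$ is a positive multiple of $K*a_k^{n-1}$.

Let $\mathcal C$ be the cone of odd functions that are nonnegative on $(0,\infty)$. For $h\in\mathcal C$ and $x>0$,
$$(K*h)(x)=\int_0^\infty\big(K(x-y)-K(x+y)\big)h(y)\,dy\ge0.$$
So $a_0\in\mathcal C$ implies $a_k\in\mathcal C$ for all $k$.

If such an orbit converged, rescaling its limit would give a nonzero band-limited $a\in\mathcal C\cap L^2$ with $a=K*h$ and $h=a^{n-1}\in L^1$. Since $a(0)=a(\infty)=0$ and $K'$ is odd,
$$0=\int_0^\infty ha'=\int_0^\infty\!\!\int_0^\infty(x+y)\kappa(x+y)h(x)h(y)\,dx\,dy>0,$$
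a contradiction.

It remains to find starts with $a_0\in\mathcal C$ and large value. By duality,
$$\mu^{2/n}=\sup_{\|h\|_{n'}=1}\langle h,K*h\rangle.$$
As $K\ge0$, the supremum is approached by nonnegative, continuous, compactly supported $h$. Translate such an $h$ far to the right, put $\tilde h(x)=h(x)-h(-x)$, and take $s_0=A\tilde h/\|A\tilde h\|$. Then $a_0\in\mathcal C$, and
$$f(s_0)^{2/n}\ge\frac{\langle\tilde h,K*\tilde h\rangle}{\|\tilde h\|_{n'}^2}\longrightarrow2^{2/n-1}\langle h,K*h\rangle$$
as the translation tends to infinity. This proves the assertion. ∎

## 5. The Super-Exponential Algorithm and Petviashvili's Iteration

For fourth-order cumulants of one sign, Theorem 1(a) says that the SEA with an unrestricted equalizer converges if its start attains half of the optimal absolute kurtosis. By Theorem 4, no smaller fraction suffices for all channels.

For a single source in weak noise, any positive initial value is enough. The argument resembles the weak-coupling method of [18].

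**Corollary 1 (SEA in weak noise).** In (2), let $n\ge4$ be even. Suppose that the Fourier coefficients of $\sigma^2/(|H|^2+\sigma^2)$ have $\ell_1$ norm at most $1/5$. Then the SEA converges in $\ell_2$ from every start with $f(s_0)>0$.

*Proof:* The operator $R=I-AA^*$ has norm at most $1/5$ on both $\ell_2$ and $\ell_\infty$. For a pulse $w$, the sequence $a=Aw$ satisfies $a=(I-R)a^{n-1}$. Evaluating at a coordinate of largest modulus gives $\|a\|_\infty^{n-2}\le5/4$. Hence
$$|a_j-a_j^{n-1}|\le\tfrac15(5/4)^{3/2}<7/24\qquad\text{for every }j.$$

Put $b_j=(n-1)a_j^{n-2}$. If $b_j\in[5/6,5/4]$, then $|a_j|\ge1/2$ and $a_j^{n-2}\le5/12$, contradicting the last display. Thus $|1-b_j|>b_j/5$ for every $j$.

Suppose that $\phi=F'(w)\phi$, and put $\psi=A\phi$. Then $(1-b)\psi=-R(b\psi)$, so $\|(1-b)\psi\|\le\|b\psi\|/5$. This forces $\psi=0$, and hence $\phi=0$. Therefore $I-F'(w)$ is invertible and every pulse is isolated. Since $\ell_2$ is separable, the pulses are countable, and Theorem 1(b) applies. ∎

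**Corollary 2 (Global convergence of Petviashvili's iteration).** Let $n\ge3$ be an integer and assume (3). For every nonzero $a_0\ge0$ in $H^\alpha(\mathbb R^d)$, the iteration (4) converges in $H^\alpha$ to a nonzero nonnegative solution of $La=a^{n-1}$.

*Proof:* Put $v_k=L^{1/2}a_k$. Then $v_1$ is a positive multiple of $A^*a_0^{n-1}$, so $v_1\ge0$ and $f(v_1)>0$. For $k\ge1$, the vectors $s_k=v_k/\|v_k\|$ follow Algorithm 1, and (4) reads $v_{k+1}=F(u_k)$. By Theorem 1(c), $u_k$ converges to a nonnegative pulse $w$. Hence $v_k\to w$ in $L^2$, and $a_k\to Aw$ in $H^\alpha$. ∎

For $\alpha=1$, the positive $H^1$ solution is unique up to translation [19, 20]. The iteration therefore finds the ground state from every nonzero nonnegative start. Taking $A$ to be averaging over a unit interval, Theorem 1(c) also gives convergence of the solitary-wave scheme of [10] for the potentials $r^n$, $n\ge3$, from nonzero nonnegative starts.

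## 6. Concluding Remarks

For the convex shift-invariant tensors of Definition 2, separation into several pulses is the only way in which the symmetric TPM can fail to converge. It does occur in blind deconvolution. It is excluded by a sufficiently large initial value, by countability of the pulses on a lattice, and by nonnegativity of both the tensor and the start.

These results concern convergence to a stationary point and do not in general establish its optimality. The nonconvergent orbits of Theorem 4 also rely on an exact odd symmetry. Whether almost every start converges for every convex shift-invariant tensor remains open.

## References

1. E. Kofidis and P. A. Regalia, Tensor approximation and signal processing applications, *Contemp. Math.* 280 (2001).
2. O. Shalvi and E. Weinstein, Super-exponential methods for blind deconvolution, *IEEE Trans. Inform. Theory* 39 (1993).
3. E. Kofidis and P. A. Regalia, On the best rank-1 approximation of higher-order supersymmetric tensors, *SIAM J. Matrix Anal. Appl.* 23 (2002).
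4. T. G. Kolda and J. R. Mayo, Shifted power method for computing tensor eigenpairs, *SIAM J. Matrix Anal. Appl.* 32 (2011).
5. A. Uschmajew, A new convergence proof for the higher-order power method and generalizations, arXiv:1407.4586.
6. J. Kileel and J. M. Pereira, Subspace power method for symmetric tensor decomposition, arXiv:1912.04007.
7. V. I. Petviashvili, Equation of an extraordinary soliton, *Sov. J. Plasma Phys.* 2 (1976).
8. D. E. Pelinovsky and Y. A. Stepanyants, Convergence of Petviashvili's iteration method for numerical approximation of stationary solutions of nonlinear wave equations, *SIAM J. Numer. Anal.* 42 (2004).
9. D. Olson, S. Shukla, G. Simpson and D. Spirn, Petviashvilli's method for the Dirichlet problem, *J. Sci. Comput.* 66 (2016).
10. M. Herrmann, Unimodal wavetrains and solitons in convex Fermi–Pasta–Ulam chains, *Proc. Roy. Soc. Edinburgh A* 140 (2010).
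11. P.-L. Lions, The concentration-compactness principle in the calculus of variations. The locally compact case, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 1 (1984).
12. V. Coti Zelati, I. Ekeland and É. Séré, A variational approach to homoclinic orbits in Hamiltonian systems, *Math. Ann.* 288 (1990).
13. L. Simon, Asymptotics for a class of non-linear evolution equations, with applications to geometric problems, *Ann. of Math.* 118 (1983).
14. R. Chill, On the Łojasiewicz–Simon gradient inequality, *J. Funct. Anal.* 201 (2003).
15. P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* 16 (2005).
16. C. Cortázar, M. del Pino and M. Elgueta, The problem of uniqueness of the limit in a semilinear heat equation, *Comm. Partial Differential Equations* 24 (1999).
17. J. Busca, M. A. Jendoubi and P. Poláčik, Convergence to equilibrium for semilinear parabolic problems in $\mathbb R^N$, *Comm. Partial Differential Equations* 27 (2002).
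18. R. S. MacKay and S. Aubry, Proof of existence of breathers for time-reversible or Hamiltonian networks of weakly coupled oscillators, *Nonlinearity* 7 (1994).
19. B. Gidas, W.-M. Ni and L. Nirenberg, Symmetry of positive solutions of nonlinear elliptic equations in $\mathbb R^n$, *Adv. Math. Suppl. Stud.* 7A (1981).
20. M. K. Kwong, Uniqueness of positive solutions of $\Delta u-u+u^p=0$ in $\mathbb R^n$, *Arch. Rational Mech. Anal.* 105 (1989).
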